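# Learning Bayesian Networks with Few Edges in the Moralized Graph: The Exact Threshold for Parameterized Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well one can approximate, in $g(k)\cdot|I|^{O(1)}$ time, the best Bayesian network whose moralized graph has at most $k$ edges. Grüttemeier and Komusiewicz showed that the exact problem is W[1]-hard with three parents per vertex, although it is fixed-parameter tractable when $k$ bounds the number of arcs instead. We determine how much score this difference costs. For parent sets of size at most $d\ge 2$, the approximation threshold is
$$\rho_d=\frac{d+1}{2}-\frac1d .$$
Every ratio above $\rho_d$ can be achieved, and no ratio below $\rho_d$ can be achieved unless the Exponential Time Hypothesis (ETH) fails. For $d=2$ our algorithm is exact, and for $d=3$ the threshold is $5/3$. For parent sets of unbounded size, we achieve the ratio $O(\sqrt k)$ and rule out $o(\sqrt k)$ under Gap-ETH.

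## 1. Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG) on a set of random variables. In **Bayesian Network Structure Learning (BNSL)**, every vertex comes with a list of scored parent sets, and one seeks a DAG of maximum total score. The cost of inference in the learned network is governed by its *moralized graph*, in which every vertex forms a clique with its parents. One therefore wants networks of high score whose moralized graph is sparse.

The simplest sparsity constraint is a budget on the number of edges. A vertex with $d$ parents needs $d$ edges for its arcs and $\binom d2$ edges between its parents. The latter may be shared with other vertices, so a good network may have to consist of parent sets that overlap in an intricate way. We ask how much of this sharing an efficient algorithm can find.

**Known Results.** BNSL is NP-hard (Chickering, 1996). Grüttemeier and Komusiewicz (2022) compared constraints on the moralized graph with constraints on the *skeleton*, the undirected graph underlying the network. An edge budget separates the two. With at most $k$ edges in the skeleton, the problem is fixed-parameter tractable (FPT) for $k$. With at most $k$ edges in the moralized graph, it is W[1]-hard, even for parent sets of size three. They call the second problem **$(\Pi_0+e)$-Moral BNSL**. To our knowledge, neither its approximability nor the case of two parents has been studied.

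Other variants of BNSL have been approximated. With at most $d$ parents per vertex, ratios linear in $d$ can be achieved in polynomial time for unconstrained networks (Ziegler, 2008) and for polytrees (Harviainen, Sommer, & Sorge, 2026). The latter is optimal up to logarithmic factors under the Unique Games Conjecture. Kundu, Parviainen, and Saurabh (2024) trade the ratio against exponential running time.

The lower bounds closest to ours concern binary constraint satisfaction problems of large constant degree. There, polynomial-time algorithms can essentially satisfy no more constraints than a spanning forest contains (Lee & Manurangsi, 2024; Minzer & Zheng, 2024). Following Laekhanukit (2014), these proofs sample constraints and take a union bound over all assignments. A parameterized reduction cannot do this, because the number of samples may not depend on the size of the alphabet.

**Our Results.** Table 1 gives an overview. In short, an FPT algorithm can save one edge per parent set, and in general no more. A vertex with $d$ parents then costs $d+\binom d2-1$ edges, whereas in an optimal network it may cost barely more than $d$. The quotient of these numbers is $\rho_d$.

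*Table 1: What can be achieved in FPT time with a budget of $k$ edges. The results for the skeleton are due to Grüttemeier and Komusiewicz (2022).*

| Maximum parent set size | Skeleton | Moralized graph: possible | Moralized graph: impossible |
|---|---|---|---|
| $d\le2$ | exact | exact (Thm 5) | |
| fixed $d\ge3$ | exact | ratio $\rho_d+\varepsilon$ (Thm 6) | ratio $\rho_d-\varepsilon$, under ETH (Thm 14) |
| unbounded | exact | ratio $\sqrt{2k}+1$ (Prop 15) | ratio $o(\sqrt k)$, under Gap-ETH (Thm 16) |

The main result is Theorem 14. Its proof avoids the union bound over all assignments. We compress the assignments to short bit strings, take a weighted union bound over these, and then transfer the conclusion back. Both lower bounds hold even if all scores are 0 or 1 and no choice of listed parent sets creates a cycle. The edge budget is thus the only source of hardness.

## 2. Preliminaries

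### 2.1 Bayesian Network Structure Learning

We write $[n]:=\{1,\dots,n\}$. In a DAG $(N,A)$, the parent set of $v$ is denoted by $P^A_v$. Two vertices are adjacent in the moralized graph if they are joined by an arc or have a common child.

An instance $I$ of $(\Pi_0+e)$-Moral BNSL consists of a vertex set $N$, local scores $f_v\colon 2^{N\setminus\{v\}}\to\mathbb N_0$, and an integer $k\ge1$. As usual, $f_v(\emptyset)=0$, so scores measure the gain over the empty network. The input lists the sets of positive score, which we call *potential parent sets*. The *maximum parent set size* is the size of the largest one. The *superstructure* has an arc $(u,v)$ whenever $u$ lies in a potential parent set of $v$.

A DAG $(N,A)$ is *feasible* if its moralized graph has at most $k$ edges. We want to maximize the *score* $\sum_v f_v(P_v^A)$ over all feasible DAGs. Deleting arcs preserves feasibility. Hence, we may assume that all nonempty parent sets are potential parent sets.

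### 2.2 Parameterized Approximation

An *FPT $\rho$-approximation* computes a feasible DAG whose score is at least $1/\rho$ times the optimum. It runs in $g(k)\cdot|I|^{O(1)}$ time for a computable function $g$.

A *binary CSP* consists of a simple graph, an alphabet, and a binary constraint on each edge. The *Parameterized Inapproximability Hypothesis* (PIH) of Lokshtanov, Ramanujan, Saurabh, and Zehavi (2020) asserts the following for some $\beta>0$: no algorithm that is FPT in the number of vertices distinguishes satisfiable binary CSPs from those in which every assignment violates a $\beta$-fraction of the constraints. Guruswami, Lin, Ren, Sun, and Wu (2024) proved that ETH implies PIH.

We use PIH in the following form. A *game* consists of a simple regular graph $G$ of positive degree with vertex set $U$, an alphabet $\Sigma$, and a relation $R_{u,u'}\subseteq\Sigma^2$ for every ordered pair $(u,u')$ of adjacent vertices. Two maps $\alpha,\alpha'\colon U\to\Sigma$ *satisfy* $(u,u')$ if $(\alpha(u),\alpha'(u'))\in R_{u,u'}$. The game is *satisfiable* if some $\alpha=\alpha'$ satisfies all these pairs. It is *$\delta$-sound* if all $\alpha,\alpha'$ satisfy at most a $\delta$-fraction of them.

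**Proposition 1.** *Assume PIH and let $\delta>0$. No algorithm that is FPT in $|U|$ distinguishes satisfiable games from $\delta$-sound games.*

**Proof.** We apply standard transformations to a binary CSP. Replace each vertex by one copy per incident edge, and join the copies by equality constraints along a bounded-degree expander (Papadimitriou & Yannakakis, 1991). The graph is now simple, has bounded degree, and has no isolated vertices. To make it regular, repeatedly take two copies of the CSP and join the two copies of each vertex of deficient degree by a trivial constraint. These steps shrink the gap by a constant factor.

Next, form the projection game in which one player receives an edge and the other a random endpoint of it. If a projection game has value at most $1-\beta'$, then its $r$-fold parallel repetition has value $2^{-\Omega(\beta'^2r)}$, regardless of the alphabet (Rao, 2011). A constant $r$ thus gives value at most $\delta$, on a simple biregular bipartite graph.

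Finally, replace each vertex by as many twins as the opposite side has vertices. The graph becomes regular. The value is unchanged, since answering like a random twin is a randomized strategy. Let $R_{u',u}$ be the transpose of $R_{u,u'}$. For each of the two directions, any maps $\alpha,\alpha'$ give a strategy in the bipartite game, so the resulting game is $\delta$-sound. All steps preserve satisfiability. $\square$

## 3. Algorithms for Bounded Parent Set Size

### 3.1 Forest Templates

Like the algorithm of Grüttemeier and Komusiewicz (2022) for the skeleton, we use color coding (Alon, Yuster, & Zwick, 1995) and order the colors to guarantee acyclicity. In $k^{O(k)}\cdot|N|^{O(1)}$ time, one can compute a set $\mathcal H$ of colorings $N\to[2k]$ with the following property: for every sequence $v_1,v_2,\dots$ of at most $2k$ distinct vertices, some coloring in $\mathcal H$ gives each $v_i$ the color $i$. To obtain $\mathcal H$, compose a perfect hash family (Naor, Schulman, & Srinivasan, 1995) with all permutations of the colors.

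A template prescribes which edges are to be shared.

**Definition 2.** A *template* is a bipartite graph between *families* and *edge nodes* such that

a) each family is a set of at least two colors from $[2k]$, the largest of which is its *head*, and distinct families have distinct heads, and

b) each edge node is marked with a set of two colors, and the neighbors of a family $F$ are marked with the two-element subsets of $F$, each occurring once.

Its *cost* is the number of edge nodes. A *forest template* is a template without cycles.

Different edge nodes may have the same mark. Given a coloring, a *realization* chooses for every family $F$ one vertex of each color in $F$, subject to two conditions. First, the vertices chosen for the non-head colors form a potential parent set of the vertex chosen for the head. Second, families with a common edge node choose the same vertices for its two colors. The *value* of the realization is the total score of these parent sets.

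**Proposition 3.** *In $k^{O(k)}\cdot|I|^{O(1)}$ time, one can compute a feasible DAG whose score is at least the value of every realization of every forest template of cost at most $k$ under every coloring in $\mathcal H$.*

**Proof.** *Algorithm.* For each coloring and each such template, compute a best realization by dynamic programming from the leaves to the roots. The state of a family is a vertex together with a potential parent set. The state of an edge node is a pair of vertices. All conditions concern a single node or two adjacent nodes, so this takes polynomial time. Return the parent sets of the best realization found.

*Correctness.* Since the heads are distinct, no vertex receives two parent sets. Arcs lead from smaller to larger colors, so we obtain a DAG. Every edge of its moralized graph is the state of an edge node, so the DAG is feasible.

*Running Time.* Each family has a neighbor whose larger color is the head of the family. Thus, there are at most $k$ families. A template is therefore determined by a forest on at most $2k$ nodes and by the marks, which leaves $k^{O(k)}$ possibilities. $\square$

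Every network becomes a forest template once we give up some of its sharing.

**Lemma 4.** *Let $d\ge2$ and let $(N,A)$ be a feasible DAG with at most $d$ parents per vertex. Under some coloring in $\mathcal H$, some forest template of cost at most $\rho_dk$ with at most $k$ families has a realization whose value is the score of $(N,A)$.*

**Proof.** Color the non-isolated vertices by their positions in a topological ordering, and identify them with their colors. Create a family $F_v:=P_v^A\cup\{v\}$ for every $v$ that has a parent. Create a *shared* edge node for every edge of the moralized graph. Join $F_v$ to the shared nodes of the arcs into $v$. If $v$ has $j\ge2$ parents, then also join $F_v$ to the shared node of one selected pair of parents, and to new *private* edge nodes for the other $\binom j2-1$ pairs.

The DAG itself gives a realization. We have $\binom j2-1=(\rho_j-1)j\le(\rho_d-1)j$ and $|A|\le k$. Hence, the cost is at most $k+(\rho_d-1)k$.

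It remains to exclude cycles. Direct the edge between $F_v$ and its selected pair away from $F_v$, and direct all other edges at $F_v$ towards $F_v$. Every node then has out-degree at most one, so every cycle is directed. However, a directed path from $F_v$ through an edge node leads to a family $F_u$ with $u\in P^A_v$. The heads thus decrease along directed paths. $\square$

### 3.2 An Exact Algorithm and an Approximation Algorithm

Since $\rho_2=1$, Proposition 3 and Lemma 4 immediately give the following.

**Theorem 5.** *$(\Pi_0+e)$-Moral BNSL can be solved in $k^{O(k)}\cdot|I|^{O(1)}$ time if the maximum parent set size is at most 2.*

For larger parent sets, the template has to be trimmed to fit the budget.

**Theorem 6.** *For all fixed $d\ge3$ and $\varepsilon>0$, $(\Pi_0+e)$-Moral BNSL with maximum parent set size $d$ has an FPT $(\rho_d+\varepsilon)$-approximation.*

**Proof.** *Algorithm.* If $k$ is below a constant depending on $d$ and $\varepsilon$, try all sets of at most $k$ arcs. Otherwise, apply Proposition 3.

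*Correctness.* Apply Lemma 4 to an optimal DAG. The template has at most $(\rho_d+1)k\le dk$ nodes. Let $z:=\lceil\sqrt k\rceil$. Root the forest, and repeatedly delete a lowest node whose subtree has more than $z$ nodes. This deletes a set $X$ of at most $d\sqrt k$ nodes and leaves components with at most $z$ nodes. At most $d^3\sqrt k$ edge nodes lie in $X$ or are adjacent to $X$.

Sort the components by decreasing value per edge node, starting with those that have no edge nodes. Take the longest prefix with at most $k-d^3\sqrt k$ edge nodes. Keep the families of this prefix and those in $X$. Together with their neighbors, they form a forest template of cost at most $k$.

Either the prefix contains all components, or it contains more than $k-d^3\sqrt k-z$ of their at most $\rho_dk$ edge nodes. Thus, we keep at least the fraction $(k-d^3\sqrt k-z)/(\rho_dk)$ of the value. For large $k$, this is at least $1/(\rho_d+\varepsilon)$. $\square$

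## 4. A Matching Lower Bound

Throughout this section, let $d\ge3$ and $q:=\binom d2$. We reduce from the problem of Proposition 1. The reduction creates $t$ vertices, each of which chooses $d$ parents according to a *test*. If the game is satisfiable, then almost all edges between parents can be shared. If the game is sound, then we show that the incidences between tests and these edges are hardly denser than a forest.

Section 4.1 defines the tests. Section 4.2 shows that a dense set of incidences cannot concentrate on rare tests. Section 4.3 shows that for a sound game it would have to do so. Section 4.4 gives the reduction.

### 4.1 Tests

Fix a game and positive integers $M$ and $m$. We call the elements of $[d]$ *positions*. Let $C$ be a set of *coordinates* consisting of one *block* of $M$ coordinates for each ordered pair $(i,j)$ of distinct positions. Let $C_i\subseteq C$ consist of all blocks except the blocks $(i,j)$ with $j\neq i$.

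**Definition 7.** A *type* $\tau$ consists of a vector $u\in U^C$ and, for every block $(i,j)$, a *special coordinate* $c_{ij}$ in this block and a neighbor $u'_{ij}$ of $u(c_{ij})$ in $G$. The *view* $\sigma_j\in U^{C_j}$ of position $j$ agrees with $u$, except that $\sigma_j(c_{ij})=u'_{ij}$ for all $i\ne j$.

A *test* consists of a type and of *copy indices* $x_1,\dots,x_d\in[m]$. Its *variables* are the triples $X_j:=(j,\sigma_j,x_j)$. Its *pair at* $e=\{i,j\}$ is $\{X_i,X_j\}$.

In block $(i,j)$, position $i$ thus sees nothing, position $j$ sees $u$ with one entry changed, and all other positions see $u$. Hiding one round of a game among many identical questions is the idea behind smooth label cover (Khot, 2002). The blind positions ensure that a round remains hidden even between two pairs with a common variable.

An *event* is a set of tests. Its probability refers to a uniformly random test.

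**Lemma 8.** *Let $e=\{i,j\}$, and let $e'$ be a set of two positions with $j\notin e'$. A random test has the following properties.*

a) *The pair at $e$ is uniformly distributed on a set of size $Lm^2$, where $L$ depends neither on $e$ nor on $m$.*

b) *The coordinate $c_{ij}$ is independent of the pair at $e$. It is also independent of the pair at $e'$.*

c) *Fix all random choices except $u(c_{ij})$ and $u'_{ij}$. Then these two form a uniformly random ordered pair of adjacent vertices. The pair at $e$ depends only on $u'_{ij}$, and the pair at $e'$ depends only on $u(c_{ij})$.*

**Proof.** The blocks and the copy indices are independent. Since $G$ is regular, the restriction of $\sigma_j$ to block $(i,j)$ is uniform for every value of $c_{ij}$. In this block, position $i$ sees nothing, and each position in $e'$ sees $u$ or nothing. This gives b) and c).

For a), consider any block. Either the two positions of $e$ see a single uniform vector, possibly twice, or they see a uniform vector and a copy in which a random entry is replaced by a random neighbor. Since $G$ is simple and regular, both distributions are uniform on their supports. By symmetry, $L$ does not depend on $e$. $\square$

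A test *accepts* $(a_1,\dots,a_d)$, where $a_j\in\Sigma^{C_j}$, if there is some $b\in\Sigma^C$ such that every $a_j$ agrees with $b$ outside $\{c_{ij}\mid i\ne j\}$, and
$$(b(c_{ij}),a_j(c_{ij}))\in R_{u(c_{ij}),u'_{ij}}\qquad\text{for all } i\neq j.$$

Any two entries of an accepted tuple almost determine $b$. For $e=\{i,j\}$, we define the *word* $\omega_e\in\Sigma^C$ from $a_i$ and $a_j$ alone. It copies $a_j$ on block $(i,j)$ and $a_i$ on block $(j,i)$. On every other block $(i',j')$, it copies $a_l$ for the smallest $l\in e\setminus\{i',j'\}$. Then $\omega_e$ agrees with $b$ outside $\{c_{ij},c_{ji}\}$. For $e=\{i,j\}$ and every $e'\ne e$, we conclude:

- **(W1)** The words $\omega_e$ and $\omega_{e'}$ agree outside the $2q$ special coordinates.
- **(W2)** We have $(\omega_{e'}(c_{ij}),\omega_e(c_{ij}))\in R_{u(c_{ij}),u'_{ij}}$.

### 4.2 Cores and Rare Events

Fix a rational $\eta\in(0,1)$, and set
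$$\lambda:=\lceil q/\eta\rceil,\qquad \Delta:=\lceil 2q\lambda/\eta\rceil,\qquad t:=\lambda Lm^2 .$$
The total number of pairs is $qLm^2\le\eta t$. A *sample* is a sequence $T_1,\dots,T_t$ of tests, which we distinguish by their indices. In a *random sample*, the tests are independent and uniform.

A *slot* consists of a pair and a *number* in $[\Delta]$. Slots will represent the different edges that a network places over a pair. A *fingerprinting* is a partial map $\chi$ from the slots to $\{0,1\}^C$. Its values are called *fingerprints*. Fingerprints are *compatible* for a test if they agree outside its special coordinates. For a given test, each fingerprint is compatible with $4^q$ fingerprints. It is crucial that this number depends neither on $M$ nor on the game.

**Definition 9.** A *core* of a sample is a bipartite graph $B$ between some of its tests and some slots such that

a) the neighbors of each test are slots of distinct pairs of this test, and

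b) every set $X$ of nodes of $B$ is incident with at least $(1+\eta)|X|$ edges.

A fingerprinting *fits* $B$ if its domain is the set of slots of $B$ and, for every test of $B$, the fingerprints of its neighbors are compatible.

The pairs of a test are not independent, since they have copy indices in common. We handle this with the following standard form of the regularity lemma (Szemerédi, 1978; see also Lovász & Szegedy, 2007).

**Lemma 10.** *For all $\xi>0$ and $\ell\in\mathbb N$, there is a number $n_0$ with the following property. For any $m$ and any $\ell$ matrices in $\{0,1\}^{m\times m}$, there is a partition of $[m]$ into at most $n_0$ classes such that each of these matrices $Y$ satisfies*
$$\sum_{\text{classes }P,Q}\ \max_{P'\subseteq P,\ Q'\subseteq Q}\Big|\sum_{P'\times Q'}(Y-\bar Y)\Big|\le\xi m^2 .$$
*Here, $\bar Y$ is obtained by averaging $Y$ over each product of two classes.*

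Indeed, if the inequality fails for $Y$, then refining the partition by all maximizing sets increases the mean square of $\bar Y$ by at least $\xi^2$. This can happen at most $\ell/\xi^2$ times.

The next lemma is our main tool.

**Lemma 11.** *There is a rational $\mu>0$, depending only on $d$ and $\eta$, such that the following holds for all $G$ and $M$ and all sufficiently large $m$. Assign to every fingerprinting a list of at most $2^t$ events, each of probability at most $\mu$. With probability at least $3/4$, a random sample has the following property: whenever $\chi$ fits a core $B$ and $\mathcal E$ is on the list of $\chi$, fewer than $\eta t$ tests of $B$ lie in $\mathcal E$.*

**Proof.** *Intuition.* We take a union bound in which each fingerprinting is weighted by its probability in a block model. Counting graphs in this way is a familiar use of the regularity lemma (see, for example, Chatterjee & Varadhan, 2011). Each slot gives the adversary one free choice, whereas a test with $j$ neighbors demands $j-1$ coincidences. In a core, the coincidences outnumber the choices.

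*Weights.* Fix $\chi$. For every choice of two positions, two views, a slot number, and a fingerprint $a$, consider the $m\times m$ matrix that indicates for which copy indices the resulting slot has fingerprint $a$. Apply Lemma 10 to these matrices, with a value $\xi$ that is independent of $m$ and is chosen below. Let $Y(s,a)$ and $\bar Y(s,a)$ denote the entries belonging to the slot $s$. Define
$$p(s,a):=\tfrac12\big(\bar Y(s,a)+2^{-|C|}\big),\qquad p_s:=p(s,\chi(s)),\qquad w(\chi):=\prod_{s\in\operatorname{dom}\chi}p_s .$$
Observe that $\sum_a p(s,a)\le1$ for every slot $s$.

The table $p$ is determined by the partition and by $O(1)$ integers between $0$ and $m^2$. Hence, for large $m$, at most $2^{O(m)}\le2^t$ tables occur. The weights of all fingerprintings with a given table sum to at most $\prod_s(1+\sum_ap(s,a))\le2^{\Delta t}$. Consequently,
$$\sum_\chi w(\chi)\le2^{(\Delta+1)t}.\tag{1}$$

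*A bounded expectation.* For a test $T$, let
$$Z_\chi(T):=1+\sum_{S}\frac{\sum_{s\in S}p_s}{\prod_{s\in S}p_s}.$$
Here, $S$ ranges over the nonempty sets of slots in $\operatorname{dom}\chi$ that belong to distinct pairs of $T$ and have compatible fingerprints. We claim that a random test satisfies
$$\mathbb E\,Z_\chi(T)\le K:=1+(\Delta+1)^q\big(q4^{q^2}+1\big).\tag{2}$$

Fix the type of $T$. Also fix one of the at most $(\Delta+1)^q$ ways to choose a nonempty set $J$ of two-element sets of positions and a slot number for each $e\in J$. The resulting slot $s_e$ depends only on the two copy indices at $e$. The contribution of this choice to the expectation is
$$\sum_{(a_e)\text{ compatible}}\mathbb E_x\Big[\psi\cdot\prod_{e\in J}Y(s_e,a_e)\Big],\qquad\text{where}\quad\psi:=\frac{\sum_{e\in J}p(s_e,a_e)}{\prod_{e\in J}p(s_e,a_e)} .$$
For fixed $(a_e)$, the value $\psi$ depends only on the classes of $x_1,\dots,x_d$. It is at most $\psi_0:=q2^{(|C|+1)q}$.

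Replace the factors $Y$ by $\bar Y$ one at a time. When treating $e=\{i,j\}$, fix all copy indices except $x_i$ and $x_j$. On each product of two classes, $\psi$ is constant, and the other factors have the form $g(x_i)g'(x_j)$ with $0\le g,g'\le1$. By Lemma 10, the replacement changes the expectation by at most $\xi\psi_0$. The total change is at most $2^{|C|q}q\xi\psi_0$, and we choose $\xi$ such that this is at most $1$.

Since $\bar Y\le2p$, the sum after all replacements is at most
$$2^q\,\mathbb E_x\sum_{(a_e)\text{ compatible}}\ \sum_{e\in J}p(s_e,a_e)\ \le\ 2^q\cdot q\cdot4^{q(q-1)}\ \le\ q4^{q^2}.$$
Here we used that one fingerprint $a_e$ extends to at most $4^{q(q-1)}$ compatible tuples. This proves (2).

*The union bound.* Choose $\Lambda$ with $\Lambda^\eta>2^{\Delta+4}(K+1)$, and choose a positive rational $\mu\le\Lambda^{-1-1/\eta}$. Both depend only on $d$ and $\eta$. Let
$$\Phi:=\sum_\chi\ \sum_{\mathcal E\text{ on the list of }\chi}w(\chi)\prod_{y=1}^t\Big(Z_\chi(T_y)+\Lambda^{1+1/\eta}\cdot\mathbf 1[T_y\in\mathcal E]\Big).$$
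By (1), (2), and the independence of the tests, $\mathbb E\,\Phi\le(2^{\Delta+2}(K+1))^t$. By Markov's inequality, $\Phi<\Lambda^{\eta t}$ with probability at least $3/4$.

Now suppose that $\chi$ fits a core $B$ and that at least $\eta t$ tests of $B$ lie in an event $\mathcal E$ on its list. It suffices to show that the corresponding summand of $\Phi$ is at least $\Lambda^{\eta t}$.

By Definition 9 b) and the fractional version of Hall's theorem, every edge of $B$ can split one unit between its endpoints such that every node receives at least $1+\eta$. Let $\theta_{ys}\in[0,1]$ be the share that the slot $s$ receives from its edge to $T_y$. Let $S$ be the neighborhood of a test $T_y$ of $B$. Then $\sum_{s\in S}(1-\theta_{ys})\ge1$, and so $\prod_{s\in S}p_s^{1-\theta_{ys}}\le\max_{s\in S}p_s$. It follows that $Z_\chi(T_y)\ge\prod_{s\in S}p_s^{-\theta_{ys}}$. Multiplying over the tests of $B$ gives
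$$\prod_{T_y\in B}Z_\chi(T_y)^{1/(1+\eta)}\ge\frac1{w(\chi)}.\tag{3}$$

For $z:=Z_\chi(T_y)^{1/(1+\eta)}\ge1$, we have $z^{1+\eta}\ge z$. We also have $z^{1+\eta}+\Lambda^{1+1/\eta}\ge\Lambda z$, as one sees by distinguishing whether $z^\eta\ge\Lambda$. Thus, the factor of $T_y$ in $\Phi$ is at least $z$, and it is at least $\Lambda z$ if $T_y\in\mathcal E$. By (3), the summand is at least $\Lambda^{\eta t}$. $\square$

### 4.3 Good Samples

We next specify the events to which Lemma 11 is applied. A *probe* consists of two distinct two-element sets $e,e'$ of positions and two slot numbers. There are at most $H:=(q\Delta)^2$ probes. For a probe, let $j$ be the smallest element of $e\setminus e'$, and write $e=\{i,j\}$.

In a test, the probe selects a slot $s$ of the pair at $e$, a slot $s'$ of the pair at $e'$, and the coordinate $c:=c_{ij}$. The *cell* of $s$ consists of all slots obtained from $s$ by choosing arbitrary copy indices at the positions in $e\setminus e'$. The cell of $s'$ is defined in the same way with $e'\setminus e$. The *frequency* of a fingerprint in a cell is the fraction of the slots of the cell that have this fingerprint.

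With $\mu$ from Lemma 11, we fix the remaining constants:
$$\zeta:=\frac{\mu}{4^{q+2}H},\qquad M:=\Big\lceil\frac{8H}{\mu\zeta^2}\Big\rceil,\qquad\delta:=\frac{\mu\zeta^2}{2H}.$$
They depend only on $d$ and $\eta$. For a fingerprinting $\chi$, we define two events.

- $\mathcal E_1(\chi)$: For some probe, $s$ and $s'$ have compatible fingerprints, and one of these has frequency less than $2\zeta$ in the cell of its slot.
- $\mathcal E_2(\chi)$: For some probe, one of the two cells has two fingerprints of frequency at least $\zeta$ that differ exactly in the coordinate $c$.

An event is *simple* if it is a union of events each of which depends only on the type and on one copy index. A test of a sample is *overloaded* if one of its pairs occurs in more than $\Delta$ tests of the sample. A sample is *good* if it satisfies the following.

- **(G1)** At most $\eta t$ tests are overloaded.
- **(G2)** Whenever $\chi$ fits a core $B$ and $\mathcal E_3$ is a simple event of probability at most $\mu/2$, fewer than $\eta t$ tests of $B$ lie in $\mathcal E_1(\chi)\cup\mathcal E_2(\chi)\cup\mathcal E_3$.

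**Lemma 12.** *Given only the graph $G$, one can compute a number $m$ and a good sample.*

**Proof.** We first bound the probabilities of the two events. Fix a probe, the type, and the copy indices outside $e\setminus e'$. This fixes $s'$, while $s$ is uniform in its cell. At most $4^q$ fingerprints are compatible with that of $s'$. Hence, $s$ has a compatible fingerprint of frequency less than $2\zeta$ with probability at most $4^q\cdot2\zeta$. The same holds with $s$ and $s'$ exchanged. Thus, $\Pr[\mathcal E_1(\chi)]\le4^{q+1}H\zeta=\mu/4$.

A cell has at most $1/\zeta$ fingerprints of frequency at least $\zeta$. So at most $\zeta^{-2}$ coordinates occur as the only difference between two of them. By Lemma 8 b), given either one of the two cells, $c$ is uniform among $M$ coordinates. Thus, $\Pr[\mathcal E_2(\chi)]\le2H/(\zeta^2M)\le\mu/4$.

For large $m$, there are $2^{O(m)}\le2^t$ simple events. By Lemma 11, a random sample satisfies (G2) with probability at least $3/4$.

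By Lemma 8 a), each pair of a given test occurs in at most $\lambda$ other tests in expectation. The test is therefore overloaded with probability at most $q\lambda/\Delta\le\eta/2$. Hence, (G1) holds with probability at least $1/2$.

Good samples thus exist for all large $m$. Being good is a finite condition that involves neither the alphabet nor the relations of the game. We can therefore find $m$ and a good sample by exhaustive search. $\square$

We now return from fingerprints to words over $\Sigma$.

**Lemma 13.** *Let the game be $\delta$-sound, and let $B$ be a core of a good sample. Suppose that each slot $s$ of $B$ has a word $\omega_s\in\Sigma^C$ such that, for every test of $B$, the words of any two of its neighbors satisfy (W1) and (W2). Then $B$ has fewer than $2\eta t$ tests.*

**Proof.** Call a symbol *popular* at a coordinate in a cell if at least a $\zeta$-fraction of the slots of the cell have a word with this symbol at this coordinate. Let $\mathcal E_3$ be the following event: for some probe, there is some $(a,a')\in R_{u(c),u'_{ij}}$ such that $a$ is popular at $c$ in the cell of $s'$, and $a'$ is popular at $c$ in the cell of $s$. The two cells depend only on the type and, if $e$ and $e'$ have a common position, on its copy index. Thus, $\mathcal E_3$ is simple.

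To bound its probability, fix a probe and all random choices except $u(c)$ and $u'_{ij}$. By Lemma 8 c), the popular symbols in the cell of $s'$ depend only on $u(c)$, and those in the cell of $s$ depend only on $u'_{ij}$. In each case, there are at most $1/\zeta$ of them. Define maps $\alpha$ and $\alpha'$ by choosing, for every vertex of $G$, a random symbol from the respective list, or any symbol if the list is empty. The expected fraction of pairs that they satisfy is at least $\zeta^2$ times the conditional probability that the probe witnesses $\mathcal E_3$. Since the game is $\delta$-sound, $\Pr[\mathcal E_3]\le H\delta/\zeta^2=\mu/2$.

Next, choose $h\colon C\times\Sigma\to\{0,1\}$ uniformly at random. Give each slot $s$ of $B$ the fingerprint
$$\chi_h(s):=\big(h(c,\omega_s(c))\big)_{c\in C}.$$
By (W1), $\chi_h$ fits $B$ for every $h$.

**Claim 1.** *Every test $T$ of $B$ outside $\mathcal E_3$ lies in $\mathcal E_1(\chi_h)\cup\mathcal E_2(\chi_h)$ with probability at least $1/2$.*

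*Proof.* By Definition 9 b), $T$ has at least two neighbors. Let $s$ and $s'$ be two of them, and consider the probe that selects them and its coordinate $c$. By (W2) and since $T\notin\mathcal E_3$, one of the two slots, call it $s^*$, has a symbol $a^*$ at $c$ that is not popular in its cell. Let $h'$ arise from $h$ by flipping the value at $(c,a^*)$.

The fingerprints $\chi_h(s^*)$ and $\chi_{h'}(s^*)$ differ exactly in $c$. Moreover, $\chi_h$ and $\chi_{h'}$ differ on less than a $\zeta$-fraction of the cell of $s^*$. Suppose that $T$ lies neither in $\mathcal E_1(\chi_h)$ nor in $\mathcal E_1(\chi_{h'})$. Then each of the two fingerprints has frequency at least $2\zeta$ under its own fingerprinting. Hence, both have frequency at least $\zeta$ under $\chi_h$, and so $T\in\mathcal E_2(\chi_h)$.

Thus, at least one of $h$ and $h'$ puts $T$ into the union. The claim follows since $h\mapsto h'$ is an involution. $\Diamond$

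By Claim 1, there is some $h$ for which at least half of the tests of $B$ lie in $\mathcal E_1(\chi_h)\cup\mathcal E_2(\chi_h)\cup\mathcal E_3$. The lemma now follows from (G2). $\square$

### 4.4 The Reduction

**Theorem 14.** *Let $d\ge3$ and $1\le\rho<\rho_d$. Under PIH, and hence under ETH, $(\Pi_0+e)$-Moral BNSL with maximum parent set size $d$ has no FPT $\rho$-approximation. This holds even if the superstructure is acyclic and all local scores are 0 or 1.*

**Proof.** Choose $\eta$ such that $(1+5q\eta/d)\rho<\rho_d$. This determines the constants $\lambda,\Delta,\mu,\zeta,M$, and $\delta$. We reduce from the problem of Proposition 1 with this $\delta$.

*Construction.* Compute a good sample $T_1,\dots,T_t$ by Lemma 12. For each variable $X=(j,\sigma,x)$ and each $a\in\Sigma^{C_j}$, create a vertex $(X,a)$. For each test $T_y$, create a vertex $v_y$. If $T_y$ has the variables $X_1,\dots,X_d$, then set
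$$f_{v_y}\big(\{(X_1,a_1),\dots,(X_d,a_d)\}\big):=1$$
for every tuple $(a_1,\dots,a_d)$ that $T_y$ accepts. All other scores are 0. Finally, set $k:=dt+qLm^2\le(d+\eta)t$.

All arcs of the superstructure lead from vertices $(X,a)$ to vertices $v_y$, so it is acyclic. The sample and $k$ are computed from $G$ alone, and $|C|$ is a constant. Hence, $k$ is bounded by a computable function of $|U|$, and the construction takes FPT time.

*Completeness.* Let $\alpha$ satisfy the game. Represent each variable $X=(j,\sigma,x)$ by the vertex $(X,\alpha\circ\sigma)$. Let the parents of $v_y$ be the representatives of the variables of $T_y$. Every test accepts, with $b=\alpha\circ u$. The moralized graph has $dt$ edges for the arcs and at most one further edge per pair. Thus, the DAG is feasible and has score $t$.

*Soundness.* Let the game be $\delta$-sound, and consider a feasible DAG of score $r$. Call $T_y$ *active* if $v_y$ has score 1 and $T_y$ is not overloaded. By (G1), the number $r'$ of active tests is at least $r-\eta t$. Let $E'$ be the set of edges of the moralized graph that join two parents of some $v_y$ with active $T_y$.

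Each edge of $E'$ lies over a pair of variables, and at most $\Delta$ of these edges lie over the same pair. We may therefore identify them with distinct slots of their pairs. The two endpoints of each edge define its word, as in Section 4.1. Join every active test $T_y$ to the $q$ edges between the parents of $v_y$. This gives a bipartite graph with $r'+|E'|$ nodes and $qr'$ edges.

Let $B$ be a possibly empty induced subgraph that maximizes $|E(B)|-(1+\eta)|V(B)|$. Deleting a set of nodes does not increase this quantity, so $B$ is a core. The words at each of its tests come from an accepted tuple and thus satisfy (W1) and (W2). By Lemma 13, $B$ has at most $2q\eta t$ edges. By the choice of $B$,
$$qr'-(1+\eta)(r'+|E'|)\le2q\eta t .$$
Since $r'+|E'|\le(q+1)t$, we obtain
$$|E'|\ge(q-1)r'-(3q+1)\eta t\ge(q-1)r-4q\eta t .$$
The moralized graph has at least $dr$ further edges, which are incident with the vertices $v_y$. Consequently,
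$$(d+q-1)r\le k+4q\eta t\le(d+5q\eta)t.$$
Since $d+q-1=d\rho_d$, the choice of $\eta$ gives $r<t/\rho$.

A $\rho$-approximation therefore returns a score of at least $t/\rho$ for satisfiable games and a smaller score for $\delta$-sound games. By Proposition 1, it cannot run in FPT time. $\square$

## 5. Parent Sets of Unbounded Size

By Theorem 14, no constant ratio is possible under ETH when the parent set size is unbounded. In this section, we determine how the ratio grows with $k$.

**Proposition 15.** *$(\Pi_0+e)$-Moral BNSL has an FPT $(\sqrt{2k}+1)$-approximation.*

**Proof.** We apply Proposition 3. Let $j$ be the largest number of parents in an optimal DAG. Then $\binom{j+1}2\le k$, and so $j\le\sqrt{2k}$. Form the families as in Lemma 4, but make all edge nodes private. Each family costs at most $k$, and the total cost is at most $(j+1)k/2$.

Start with one group per family, and merge two groups as long as the result costs at most $k$. In the end, any two groups together cost more than $k$, so there are at most $j+1$ groups. Each group is a forest template, and one of them carries at least a $1/(j+1)$-fraction of the score. $\square$

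For the lower bound we assume Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) in its usual bounded-occurrence form. It concerns 3-CNF formulas with $n$ variables, each of which occurs in at least one and at most $b$ clauses. It asserts that for some constants $b,\beta,\gamma>0$, no $O(2^{\gamma n})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a $\beta$-fraction of the clauses. Our reduction checks random parts of the formula, as in the work of Dinur and Manurangsi (2018).

**Theorem 16.** *Under Gap-ETH, $(\Pi_0+e)$-Moral BNSL has no FPT approximation of ratio $o(\sqrt k)$. This holds even if the superstructure is acyclic and all local scores are 0 or 1.*

**Proof.** Suppose that there is such an algorithm with running time $g(k)\cdot|I|^{\ell}$. Choose $\alpha,\kappa\in(0,1)$ and an integer $z$ such that
$$4\alpha\ell<\gamma,\qquad\kappa+48b\kappa/\alpha^2<\beta,\qquad(1-\alpha^3)^z\le\kappa/2 .$$
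Let $m$ be a sufficiently large constant, and let $t:=\lfloor\kappa m\rfloor$.

*Construction.* Split the $n\ge m$ variables into $m$ groups of size at most $2n/m$. There are at least $n/3$ clauses, so each group meets at most a $6b/m$-fraction of them. A set of groups *covers* a pair of groups if it contains both. It covers a clause if it contains the groups of all its variables. We choose sets $S_1,\dots,S_t$ of groups such that

a) each set has at most $2\alpha m$ groups, and any two sets have at least $\alpha^2m/2+1$ groups in common, and

b) for any $z$ of the sets, at most a $\kappa$-fraction of the pairs and at most a $\kappa$-fraction of the clauses are covered by none of them.

To see that such sets exist, put each group into each set independently with probability $\alpha$. By Chernoff's bound, a) fails with probability at most $t^2e^{-\Omega(m)}$. For $z$ fixed sets, both fractions in b) have expectation at most $\kappa/2$. Changing the memberships of one group changes them by $O(1/m)$. By McDiarmid's inequality, b) fails with probability at most $t^ze^{-\Omega(m)}$. Since $m$ is a constant, we find the sets by brute force.

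Create one vertex for each group and each assignment to it, and create vertices $v_1,\dots,v_t$. A parent set of $v_y$ has score 1 if it consists of one assignment for each group in $S_y$ and these satisfy all clauses covered by $S_y$. All other scores are 0. Set $k:=\binom m2+tm$. The instance has size $2^{4\alpha n}n^{O(1)}$.

*Correctness.* A satisfying assignment gives a feasible DAG of score $t$. Conversely, suppose that $z$ of the vertices $v_y$ have score 1 in a feasible DAG. By b), the moralized graph has an edge over at least $(1-\kappa)\binom m2$ pairs of groups. Hence, at most $2\kappa m^2$ pairs carry more than one edge.

Call a group *conflicting* if two of the $z$ vertices choose different assignments to it. By a), such a group lies in at least $\alpha^2m/2$ pairs that carry more than one edge. Thus, at most $8\kappa m/\alpha^2$ groups are conflicting. The assignments to the other groups satisfy every covered clause that meets no conflicting group. Extending them arbitrarily, we violate at most the fraction $\kappa+48b\kappa/\alpha^2<\beta$ of the clauses.

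For a no-instance, the optimum is therefore less than $z$. We have $t=\Omega(\sqrt k)$ as $m$ grows, and $z$ does not depend on $m$. For a sufficiently large constant $m$, the algorithm thus distinguishes the two cases. It takes $2^{4\alpha\ell n}n^{O(1)}=O(2^{\gamma n})$ time, which contradicts Gap-ETH. $\square$

## 6. Conclusion

Moving an edge budget from the skeleton to the moralized graph has a precise price for FPT algorithms. It costs nothing with two parents per vertex. Under ETH, it costs a factor of $(d+1)/2-1/d$ with $d$ parents. Under Gap-ETH, it costs a factor of order $\sqrt k$ in general. In all three cases, it is essentially optimal to share edges only along a forest.

Several questions remain. Can the running time in Theorem 5 be improved to $2^{O(k)}\cdot|I|^{O(1)}$, matching that for the skeleton? Can the ratio $\rho_d$ itself be achieved for $d\ge3$? Finally, our lower bounds use freely chosen local scores. It would be interesting to know whether scores computed from data, such as BIC or BDeu, allow better ratios.
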